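# WHEN POOLING CANNOT BE BEATEN: A $d^{3/2}$ THRESHOLD FOR CORRECTING INFORMATIVE MISSINGNESS WITH UNBIASED HETEROGENEOUS VIEWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the absence of a view depends on a sample's latent content, imputing it from noisy views leaves a selection bias. The analysis of CFIMC bounds this bias by $O(L\nu/\sqrt n)$, for an $L$-Lipschitz mechanism and $n$ pooled content estimates of variance $\nu^2$. We determine how far any method can improve this bound. The content lies on the unit sphere of $\mathbb R^d$, and the target view is visible with probability at least $1/3$. Given the content, the estimates are independent and unbiased with variance at most $\nu^2\le1$. Their noise laws may vary with the view and the content. For $2\le n\le d^{3/2}\exp(d^{1/5})$, the worst-case width of the identified set of the target mean is, up to absolute constants,
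$$L\nu\,\min\Big\{\frac1{\sqrt n},\ \frac{d^{3/4}\log^{1/4}(e+n/d^{3/2})}{n}\Big\}.$$
Thus the pooling rate is optimal up to order $d^{3/2}$ views, even with unlimited data, and can be improved beyond that. The exponent $3/4$ comes from heterogeneity: identically distributed views allow width $O(L\nu\sqrt{d\log(en)}/n)$. The upper bounds concern identification and are not finite-sample guarantees.

## 1 INTRODUCTION

CFIMC (Anonymous, 2027) clusters multi-view data whose missing pattern depends on a latent content. It imputes a view by estimating the content from each visible view, pooling the estimates and applying the target view's mechanism. Its identification theorem assumes that each view determines the content exactly. For noisy views, its Proposition D.10 bounds the *transport gap* between the imputers of the visible and missing populations by the error of the pooled estimate. This gives the rate $L\nu/\sqrt n$, with no matching lower bound.

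**Related work.** Repeated measurements identify a latent law under conditions such as errors independent of the latent variable (Kotlarski, 1967) or injective measurement operators (Hu & Schennach, 2008). Unbiasedness supplies neither. For a binomial channel, Tian et al. (2017) improve the plug-in rate $n^{-1/2}$ to the optimal $1/n$. Their channel is known and the same for every measurement. Appendix A discusses further work and credits the techniques we borrow.

**Heterogeneity hides content.** Different views have different noise laws, and these laws can change together from sample to sample. Three questions follow.

**Problem 1: is the gap an artifact of pooling?** A method could use the entire joint law of the views.

**Problem 2: does the rate $1/n$ survive unknown noise?** The polynomials that cancel bias grow exponentially outside a small region, and bounded variance permits outliers.

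**Problem 3: what does heterogeneity cost?** The pooling bound is the same for identical and for different noise laws.

We answer them for conditionally independent, unbiased views of bounded variance.

- **A lower bound for all methods.** Two populations can have exactly the same observed law and target means of order $L\nu/\sqrt n$ apart whenever $n\le d^{3/2}$. They share the target mechanism and all view channels (Theorem 3.2).
- **A matching imputer.** Beyond this threshold, an explicit imputer has smaller bias (Theorem 3.3). The bounds agree, including the fourth root of the logarithm, for all $n\le d^{3/2}\exp(d^{1/5})$ (Theorem 3.1).
- **A separation.** At $n\asymp d^{3/2}$, heterogeneous views have width of order $L\nu d^{-3/4}$. Identically distributed views have width $O(L\nu\sqrt{\log d}/d)$ (Corollary 3.5).

## 2 PRELIMINARIES

Norms are Euclidean. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Throughout, $d\ge2$ and $0<\nu\le1$. We fix one cluster and one scalar projection $Z$ of the target view. Lipschitz functions on the sphere are extended to $\mathbb R^d$ with the same constant. All proofs are in Appendix B.

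**Assumption 2.1 (Noisy abduction).** The content is $C\in\mathbb S^{d-1}$. Given $C$, the source views $W_1,\dots,W_n\in\mathbb R^d$, the indicator $R\in\{0,1\}$ and the integrable target $Z$ are independent, and:

- *(i) Unbiased views:* $\mathbb E[W_v\mid C]=C$ and $\mathbb E[\|W_v-C\|^2\mid C]\le\nu^2$ for every $v$.
- *(ii) Mechanism:* $\mathbb E[Z\mid C]=f(C)$ for an $L$-Lipschitz $f$.
- *(iii) Positivity:* $\pi(C)=P(R=1\mid C)\ge\eta$.

**Definition 2.2 (Identification width).** The observed law is the law of $(W_1,\dots,W_n,R,RZ)$. The width $\Omega$ is the supremum of $|\mathbb EZ-\mathbb E'Z|$ over pairs of models that satisfy Assumption 2.1 and have the same observed law.

Every estimator of the prototype $\mathbb EZ$ has worst-case expected error at least $\Omega/2$, at every sample size.

**Relation to CFIMC and scope.** Part (i) is the hypothesis of Proposition D.10(iii) of CFIMC, read conditionally on the content. We do not normalize $W_v$, because an unbiased unit-length estimate of a unit vector is exact.

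The source noise may depend on $C$, as in CFIMC's structural model. CFIMC also assumes additive embedding noise independent of $C$, but its proof of Proposition D.10 uses this only for the target view. Our examples satisfy that assumption for the target and not for the sources.

## 3 THE LIMITS OF VIEW IMPUTATION

Put $t=n/d^{3/2}$ and, for $D\ge1$,
$$\psi(D)=\min\Big\{n^{-1/2},\ \frac{d^{3/4}}{n}\,\min\{\log(e+t),D\}^{1/4}\Big\}.$$

**Theorem 3.1 (Identification width).** *Under Assumption 2.1 with $n\ge2$ and $0<\eta\le1/3$,*
$$L\nu\,\psi(d^{1/5})\ \lesssim\ \Omega\ \lesssim\ \eta^{-1/2}L\nu\,\psi(d).$$
*For fixed $\eta$, the two sides have the same order whenever $n\le d^{3/2}\exp(d^{1/5})$. For fixed $\eta$ and any sequence of pairs $(n,d)$, we have $\Omega=o(L\nu/\sqrt n)$ if and only if $n/d^{3/2}\to\infty$.*

### 3.1 Lower Bound: Indistinguishable Populations

**Theorem 3.2 (Same views, different content).** *There are view channels satisfying Assumption 2.1(i), content laws $\mu_0,\mu_1$ on the sphere and a $1$-Lipschitz $f$ with the following properties. Both content laws induce the same law of $(W_1,\dots,W_n)$, and*
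$$\int f\,d\mu_0-\int f\,d\mu_1\ \gtrsim\ \nu\,\psi(d^{1/5}).$$

The proof shows that heterogeneous views can imitate Gaussian views with a *complex* mean. Every statistic whose expectation is bounded over the model therefore has a controlled analytic continuation, and cannot follow a rapidly oscillating $f$.

The exponent can be seen informally. Gaussian noise has size $\sigma\asymp\nu/\sqrt d$ in each direction. An imaginary shift by $\tau\sigma$ costs a factor $1+O(|\tau|^2)$ per view. Restoring the common mean takes outliers of size $\nu$ and mass $d^{-1/2}$. These costs balance at a shift of $\nu d^{-3/4}$. The total cost $e^{O(n/\sqrt d)}$ is affordable while it is $e^{O(d)}$, that is, while $n\lesssim d^{3/2}$. Moving the shift into the Gaussian tail gains the logarithm.

### 3.2 Upper Bound: A Bias-Corrected Imputer

**Theorem 3.3 (Imputation with small conditional bias).** *For each $L$-Lipschitz $f:\mathbb R^d\to\mathbb R$ there is a statistic $T_f$, depending only on $f,n,d,\nu,L$, with the following property. If $W_1,\dots,W_n$ are independent with common mean $c\in\mathbb R^d$ and $\mathbb E\|W_v-c\|^2\le\nu^2$, then*
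$$|\mathbb ET_f(W_1,\dots,W_n)-f(c)|\ \lesssim\ L\nu\,\psi(d).$$
*Moreover, $\mathbb E|T_f-f(c)|$ is bounded uniformly over these laws.*

The imputer estimates Fourier phases of the content by multilinear polynomials in truncated projections of the views. Truncation destroys the common mean, after which these polynomials can have exponentially large expectations. We offset this growth with a signed penalty on outliers and a tail check on randomly paired views.

### 3.3 Consequences

**Corollary 3.4 (Transport gap and latent law).**

*(i) Let Assumption 2.1 hold with $\eta\le1/3$. For every rule that selects an imputer $\hat g$ from the observed law, some model has*
$$\mathbb E\big[\,|\hat g(W)-\mathbb E[Z\mid W,R=0]|\ \big|\ R=0\big]\gtrsim L\nu\,\psi(d^{1/5}).$$
*This applies in particular to the regression of $Z$ on $W$ in the visible population.*

*(ii) Consider conditionally independent views satisfying Assumption 2.1(i). The largest Wasserstein-1 distance between content laws compatible with one law of the views lies between constant multiples of $\nu\psi(d^{1/5})$ and $\nu\psi(d)$.*

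**Corollary 3.5 (Identical noise laws).** *Suppose $n\ge2$ and, in addition to Assumption 2.1, the views are identically distributed given $C$. The width over this smaller class is $O(\eta^{-1/2}L\nu\sqrt{d\log(en)}/n)$.*

CFIMC's experiments use $d=16$ and at most four source views. These values lie in the range $n\le d^{3/2}$, where Assumption 2.1 permits only a constant-factor improvement on pooling.

## 4 CONCLUSIONS AND FUTURE WORK

For unbiased views with arbitrary noise laws of bounded variance, the pooling rate is optimal up to order $d^{3/2}$ views. Past that point the width decays almost as $1/n$, with a dimension factor that identical noise laws would avoid.

The results leave two questions open. (1) For $n>d^{3/2}\exp(d^{1/5})$, our bounds differ by a factor of at most $O(d^{1/5})$. (2) We control the imputer's bias but not its variance, so the sample size needed to realize the improvement is undetermined.

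## A DETAILED RELATED WORK

### A.1 Latent Populations

The closest statistical results are those of Tian et al. (2017) and Vinayak et al. (2019) for binomial measurements. Li et al. (2015) and Fan & Li (2023) study mixtures observed through repeated categorical draws. These works give finite-sample guarantees for a known channel. Abadie et al. (2024) and Deaner et al. (2026) correct latent selection in large panels through estimated outcome and propensity models. We know of no earlier dimension-sharp identification bound for unknown, heterogeneous channels.

### A.2 Borrowed Techniques

The duality between approximation and indistinguishable priors follows Lepski et al. (1999) and Cai & Low (2011). Polyanskiy et al. (2017) use complex analysis for a related dual problem.

Squared Fourier transforms as smoothing kernels go back to Newman & Shapiro (1964). Reading a mean from truncated directional phases is the idea of Cornelissen et al. (2022), building on Jordan (2005). The rate in Corollary 3.5 matches their quantum rate up to logarithms, and we include it only for comparison.

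The pilot estimator is the metric median used by Hsu & Sabato (2016). Bounds on elementary symmetric polynomials of centered vectors, as in Lemma B.1, appear in Han & Niles-Weed (2024).

The new ingredients are the imitation of complex Gaussians by heterogeneous views, and the penalty and check that match its cost.

## B PROOFS

### B.1 Conventions and Auxiliary Results

Let $\mathcal P(c)$ be the set of probability laws on $\mathbb R^d$ with mean $c$ and $\int\|x-c\|^2dP\le\nu^2$. A *configuration* is $\mathbf p=(c,P_1,\dots,P_n)$ with $c\in\mathbb S^{d-1}$ and all $P_v\in\mathcal P(c)$. Write $\mathfrak P$ for the set of configurations and $T(\mathbf p)=\int T\,d(P_1\otimes\cdots\otimes P_n)$.

The second-moment bound gives tightness and uniform integrability, and it is preserved under weak limits. Hence $\mathfrak P$ is compact and metrizable, and $\mathbf p\mapsto T(\mathbf p)$ is continuous for bounded continuous $T$.

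Let $e_j$ be the $j$th elementary symmetric polynomial. Let $(m)_j=m!/(m-j)!$, so that $(m)_j\ge(m/e)^j$.

**Lemma B.1 (Multilinear phases).** *Let $s,H>0$ satisfy $sH\le m/20$. Put $\kappa=s/m$ and $\Psi(r)=\sum_{j=0}^m(is)^je_j(r)/(m)_j$. For $r\in[-H,H]^m$:*

*(i) $|\Psi(r)|\le4\exp\big(60\kappa^2\sum_v(r_v-x)^2\big)$ for every real $x$;*

*(ii) $|\Psi(r)-e^{isx}|\le e^{-m}+2\big(\exp(2e\kappa\sum_v|r_v-x|)-1\big)$ for $|x|\le H$.*

*Proof.* Let $q(x)=\sum_{j\le m}(isx)^j/j!$. A symmetric multi-affine polynomial is determined by its diagonal, so
$$\Psi(r)=\sum_{j=0}^m q^{(j)}(x)\,e_j(r-x\mathbf 1)/(m)_j.\tag{1}$$
For real $y$, the degree-$l$ Taylor remainder of $e^{iy}$ is at most $(e|y|/(l+1))^{l+1}$. For $|x|\le H$ this gives $|q(x)-e^{isx}|\le e^{-m}$, and $|q^{(j)}(x)|\le2s^j$ when $j\le m/2$. When $j>m/2$, we have $|q^{(j)}(x)|\le s^je^{m/20}\le(2s)^j$. The coefficient of $e_j$ in (1) is therefore at most $2(2e\kappa)^j$ in modulus. Part (ii) follows from $|e_j(a)|\le\|a\|_1^j/j!$.

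For (i), it suffices to let $x$ be the average of the $r_v$. Then $a=r-x\mathbf 1$ sums to zero, so $|\prod_v(1+\zeta a_v)|^2\le\exp(|\zeta|^2\|a\|^2)$ for complex $\zeta$. Cauchy's estimate on $|\zeta|=4e\kappa$ gives $|e_j(a)|\le(4e\kappa)^{-j}\exp(8e^2\kappa^2\|a\|^2)$. Sum over $j$. ∎

### B.2 Proofs for the Lower Bound (Section 3.1)

Fix orthogonal unit vectors $o,u$ and let $c(w)=o\cos w+u\sin w$. Call a complex measure *planar* if it has a finite second absolute moment and its first moment lies in the complex span of $o,u$. For $b=b_1o+b_2u$, define
$$D(b)=\big[b_1(\delta_{o+\nu o}-\delta_o)+b_2(\delta_{o+\nu u}-\delta_o)\big]/\nu .$$
This measure has mass zero and first moment $b$. For real $w$, $c=c(w)$ and planar $Q$, put
$$Q^w=Q-D\Big(\int(x-c)\,dQ\Big),\qquad S_w(Q)=\int\Big(1+\frac{\|x-c\|^2}{\nu^2}\Big)d|Q|.$$
Define the seminorm $\|Q\|_w=\sup_h|\int h\,dQ^w|$. The supremum is over bounded measurable complex $h$ with $|\int h\,dP|\le1$ for all $P\in\mathcal P(c)$.

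**Lemma B.2 (Cost of a complex view).**

*(i) $\|Q\|_w\lesssim(1+w^2/\nu^2)S_w(Q)$.*

*(ii) Let $|w|\le\nu$. If a planar probability law $P$ has mean $c+b$ and $\int\|x-c\|^2dP\le\nu^2$, then $\|P\|_w\le1+O(\|b\|/\nu)$.*

*(iii) If $T$ is bounded and measurable and $B=\sup_{\mathfrak P}|T(\mathbf p)|$, then $|\int T\,d(Q^w)^{\otimes n}|\le B\|Q\|_w^n$.*

*Proof.* (i) Let $E=E_+-E_-$ be a real measure with $\int(x-c)dE=0$, and let $S=S_w(E)$. Both parts have the same moment $b=\int(x-c)dE_\pm$, and $\|b\|\le\nu S/2$.

Add to each part a mass $\|b\|/\nu$ at $c-\nu b/\|b\|$ and a mass $S$ at $c$. Each becomes a multiple of a law in $\mathcal P(c)$, and the two masses total at most $4S$. Hence $|\int h\,dE|\le4S$.

Apply this to the real and imaginary parts of $Q^w$. The claim follows from $\|\int(x-c)dQ\|\le\nu S_w(Q)$ and $S_w(D(b))\lesssim(\|b\|/\nu)(1+w^2/\nu^2)$.

(ii) Adding mass $\|b\|/\nu$ at $c-\nu b/\|b\|$ turns $P$ into $1+\|b\|/\nu$ times a law in $\mathcal P(c)$. By (i), the added measure has seminorm $O(\|b\|/\nu)$.

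(iii) Replace the factors of $P_1\otimes\cdots\otimes P_n$ by $Q^w$ one at a time. At each step, the bound so far holds for every law in $\mathcal P(c)$ in the next position. The replacement therefore costs a factor of at most $\|Q\|_w$. ∎

Part (iii) is where the views must be allowed to differ.

Let $X$ have the standard normal law $\varphi$. Fix $1\le A\le d^{1/10}$ and set
$$p=P(|X|\ge A),\qquad V=\frac p{A\sqrt d},\qquad\sigma=\frac\nu{8\sqrt d},\qquad r=\sigma\sqrt{pV}=\frac{\nu VA^{1/2}}{8d^{1/4}}.\tag2$$
We use the Gaussian tail bound $p\gtrsim Ae^{-A^2}$.

**Lemma B.3 (Moving a shift into the tail).** *Let $\tau\in\mathbb C$ satisfy $|\tau|^2\le pV$. Then $(1+\tau x)\varphi=\int Q\,d\alpha(Q)$ for a complex measure $\alpha$ on probability laws with second moment at most $7A^2$, and*
$$\int d|\alpha|\le1+O(V),\qquad\int|\operatorname{mean}Q|\,d|\alpha|\lesssim p/A.$$

*Proof.* Let $Q_\pm$ be the law of $X$ given $\pm X\ge A$. Their means are $\pm a$, with $A\le a\le A+1/A$, and their second moment is $1+Aa\le3A^2$. Put $Q_0=(Q_++Q_-)/2$ and $\Delta=(Q_+-Q_-)/(2a)$. For $x\in\mathbb R$, let $\lambda_x=1/(2+2x^2)$ and $K_x=2(1+x^2)^2$, and define
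$$P_x=(1-\lambda_x)Q_0+\lambda_x\frac{\delta_x+\delta_{-x}}2,\qquad \Delta_x=x\,\frac{\delta_x-\delta_{-x}}2-x^2\Delta .$$
The measure $\Delta_x$ has zero mass and zero first moment, and $|\Delta_x|\le K_xP_x$. So $P_x^\pm=P_x\pm\Delta_x/K_x$ are centered probability laws with second moment at most $7A^2$. Also $\mathbb E\Delta_X=x\varphi-\Delta$.

Let $\epsilon=p/(4A^2)$. Since $pQ_0\le\varphi$, the symmetric measure $\Xi=\varphi-\frac p4\mathbb EP_X-\epsilon Q_0$ lies between $\varphi/4$ and $\varphi$. It is a multiple of a centered law with second moment at most $4$. With $z_x=4\tau K_x/p$ and $z=\tau/(\epsilon a)$, direct expansion gives
$$(1+\tau x)\varphi=\Xi+\frac p4\,\mathbb E\sum_\pm\frac{1\pm z_X}2P_X^\pm+\epsilon\sum_\pm\frac{1\pm z}2Q_\pm .$$
Since $(|1+z|+|1-z|)/2\le1+|z|^2/2$, the total absolute weight is $1+O(|\tau|^2/p)=1+O(V)$. Only $Q_\pm$ have nonzero mean. As $|z|\le4A^{1/2}d^{-1/4}\le4$, they contribute $O(\epsilon a)=O(p/A)$. ∎

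For $z\in\mathbb C^d$, let $\gamma_z$ be the complex measure obtained by continuing the density of $N(z,\sigma^2I)$ analytically in $z$. It has mass one and first moment $z$.

**Proposition B.4 (Analytic continuation).** *Let $T$ be bounded and continuous, $B=\sup_{\mathfrak P}|T(\mathbf p)|$ and $F(z)=\int T\,d\gamma_z^{\otimes n}$. Then $|F(c(\zeta))|\le Be^{O(nV)}$ for all complex $|\zeta|\le r$.*

*Proof. Step 1 (linearization).* Put $\tau=\zeta/\sigma$, $X=\langle x-o,u\rangle/\sigma$ and $X'=\langle x-o,o\rangle/\sigma$. We have $\sin\zeta/\sigma=\tau+O(|\tau|^2)$ and $(\cos\zeta-1)/\sigma=O(|\tau|^2)$. Therefore
$$\gamma_{c(\zeta)}=(1+\tau X)\gamma_o+E,\qquad|dE/d\gamma_o|\lesssim|\tau|^2e^{O(|X|+|X'|)}.$$
The remainder $E$ is planar, and $S_w(E)\lesssim V(1+w^2/\nu^2)$.

*Step 2 (one view).* Apply Lemma B.3 to the coordinate $X$, leaving the other coordinates Gaussian. Each resulting law is planar, with second moment about $o$ at most $\sigma^2(7A^2+d)\le\nu^2/8$. For $|w|\le\nu/2$, its second moment about $c(w)$ is at most $\nu^2$, and its mean is within $|w|+\sigma|\operatorname{mean}Q|$ of $c(w)$. Since $\sigma p/(\nu A)\le V$, Lemma B.2(i) and (ii) give
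$$\|\gamma_{c(\zeta)}\|_w\le1+O(V+|w|/\nu).$$
For $|w|>\nu/2$, Lemma B.2(i) gives the bound $O((1+w^2/\nu^2)^2)$. Hence, for every real $w$,
$$\log\|\gamma_{c(\zeta)}\|_w\lesssim V+\log(1+|w|/\nu).\tag3$$

*Step 3 (continuation).* Define
$$G(w)=\int T\,d\big(\gamma_{c(\zeta)}-D(c(\zeta)-c(w))\big)^{\otimes n}.$$
This is a trigonometric polynomial of degree at most $n$, and $G(\zeta)=F(c(\zeta))$. For real $w$, it is bounded by Lemma B.2(iii) and (3).

Suppose $\operatorname{Im}\zeta\ge0$; the other case is symmetric. The function $e^{inw}G(w)$ is bounded and holomorphic in the upper half-plane, so its log-modulus is at most the Poisson integral of its boundary values. With $\xi$ standard Cauchy,
$$\log|G(\zeta)|\le nr+\mathbb E\log|G(\operatorname{Re}\zeta+\xi\operatorname{Im}\zeta)|\le\log B+O\Big(nV+n\frac r\nu\log\frac\nu r\Big).$$
By (2), $\frac r\nu\log\frac\nu r\lesssim VA^{1/2}d^{-1/4}(A^2+\log d)$. This is $O(V)$ because $A\le d^{1/10}$. ∎

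**Proof of Theorem 3.2.** *Step 1 (a function that no statistic follows).* For $y\in o^\perp$, let $\mathbf c(y)=o\cos\|y\|+y\sin\|y\|/\|y\|$. This map extends to an entire function of $y$. Choose an integer $k\ge d$, with $k\asymp nV+d$, so large that $2^{-k}$ times the factor $e^{O(nV)}$ of Proposition B.4 is at most $1/8$.

Let $F_k$ be the degree-$k$ Taylor polynomial of $F\circ\mathbf c$ at $0$. Proposition B.4 holds for every direction $u$. Cauchy's estimate along each line gives
$$|F(\mathbf c(y))-F_k(y)|\le B/8\qquad(\|y\|\le r/2).\tag4$$

Put $\delta=rd/(24k)$. By volume, the ball $\|y\|\le r/2$ contains at least $(12k/d)^{d-1}$ points $y_j$ that are $\delta$-separated. Polynomials of degree at most $k$ form a space of smaller dimension, since $\binom{k+d-1}{d-1}\le(4ek/d)^{d-1}$. So there are real $\lambda_j$ with $\sum|\lambda_j|=1$ and $\sum\lambda_jq(y_j)=0$ for every such polynomial $q$.

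On this ball, the derivative of $y\mapsto y\sin\|y\|/\|y\|$ is within $1/2$ of the identity. The points $\mathbf c(y_j)$ are therefore $\delta/2$-separated. Choose a $1$-Lipschitz $f$ with $|f|\le\delta/4$ and $f(\mathbf c(y_j))=(\delta/4)\operatorname{sign}\lambda_j$. This choice does not depend on $T$.

Suppose a bounded continuous $T$ satisfied $|T(\mathbf p)-f(c)|\le\delta/8$ on $\mathfrak P$. Then $B\le3\delta/8$. Since $\gamma_c\in\mathcal P(c)$, (4) would give
$$\frac\delta4=\sum_j\lambda_j\big(f(\mathbf c(y_j))-F_k(y_j)\big)\le\frac\delta8+\frac{3\delta}{64},$$
which is false.

*Step 2 (duality).* By the Hahn–Banach and Riesz theorems, some signed measure on $\mathfrak P$ of total variation one annihilates every $T(\cdot)$ and integrates $f(c)$ to at least $\delta/8$. Taking $T=1$ shows that its mass is zero. Twice its positive and negative parts are thus probability laws $\Lambda_0,\Lambda_1$. They induce the same law of the views, and their means of $f(c)$ differ by at least $\delta/4$. By (2),
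$$\delta\gtrsim\nu\min\Big\{\frac p{A^{1/2}d^{3/4}},\ \frac{A^{1/2}d^{3/4}}n\Big\}.\tag5$$

*Step 3 (parameters).* If $t\ge1$, take $A^2=\min\{\log(e+t),d^{1/5}\}$. Then $p\gtrsim A/t$, so (5) gives $\delta\gtrsim\nu A^{1/2}d^{3/4}/n$. If $t<1$, work in a subspace of dimension $\max\{2,\lfloor n^{2/3}\rfloor\}$ with $A=1$. Then (5) gives $\delta\gtrsim\nu/\sqrt n$.

*Step 4 (making the channels functions of the content).* Several configurations may share one content. We separate them by small rotations that the views cannot distinguish. Run Steps 1 to 3 with $\nu/2$. Choose a plane on which $c$ has nonzero projection $(\Lambda_0+\Lambda_1)$-almost surely; almost every plane works. Identify it with $\mathbb C$, and let $O_\alpha$ rotate it by the angle $\alpha$.

Fix a triangle within distance $\nu/10$ of $1$ that has $1$ in its interior. For small $\alpha$, let the random matrix $J$ multiply the plane by a vertex of the triangle, drawn with the barycentric probabilities of $e^{i\alpha}$, and fix the orthogonal complement. Then $\mathbb EJ=O_\alpha$.

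Replace $W_v$ by $J_vW_v$, using independent copies of $J$. The new views have mean $O_\alpha c$ and root mean squared error at most $1.1\nu/2+\nu/5\le\nu$. The joint law of $(J_1,\dots,J_n)$ is a trigonometric polynomial of degree at most $n$ in $\alpha$.

Fix $2n+1$ distinct small angles $\alpha_j$. Their trigonometric Vandermonde matrix is invertible. Hence, for a large integer $N$, any nodes $\alpha_j'\in[\alpha_j,\alpha_j+2\pi/N)$ carry unique positive weights with the same trigonometric moments, up to degree $n$, as the uniform law on the $\alpha_j$.

Take a Borel injection $\iota:\mathfrak P\times\{1,\dots,2n+1\}\to[0,2\pi/N)$. Given $\mathbf p$, choose the nodes so that
$$\arg c+\alpha_j'\equiv\iota(\mathbf p,j)\pmod{2\pi/N}.$$
Draw $j$ with the corresponding weights and set $C=O_{\alpha_j'}c$.

The law of $(J_1,\dots,J_n)$ does not depend on $\mathbf p$, so the two laws of the views still agree. The content $C$ now determines $(\mathbf p,j)$. It does so measurably, because an injective Borel map between standard Borel spaces has a Borel image and inverse. The views are therefore independent given $C$, with the same channels under both priors. At all other contents, set $W_v=C$. Small enough angles preserve half of the gap. ∎

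### B.3 Proofs for the Upper Bound (Section 3.2)

**Proof of Theorem 3.3.** Rescale so that $L=\nu=1$. Applying $f$ to the average view gives bias at most $n^{-1/2}$. It remains to prove the other bound in $\psi(d)$ when $t\ge10$. Put $m=\lfloor n/10\rfloor$, $\rho=801$ and
$$\Gamma=\min\{\sqrt d,16\sqrt{\log n}\},\quad A=\big\lceil\min\{\sqrt d,16\sqrt{\log t}\}\big\rceil,\quad\kappa=\frac1{K(A\sqrt d)^{1/2}},\quad s=\kappa m,$$
where $K$ is a large absolute constant. Since $\log n=\log t+\frac32\log d$, we have $\Gamma^2\lesssim A\sqrt d$. Thus $\kappa\Gamma\lesssim1/K$.

*Step 1 (pilot).* Reserve $6m$ views. Around each of them, consider the smallest closed ball containing more than half of the reserved views. Let $z_0$ be the center of the smallest of these balls. If more than half lie within $x/3$ of $c$, then $\|z_0-c\|\le x$. Chebyshev's inequality and a union bound give
$$P(\|z_0-c\|>x)\le(6/x)^{6m}.\tag6$$
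Let $\bar W$ be the average of the reserved views, and let $z$ be its projection onto the ball of radius $400$ around $z_0$. On the event $\mathcal E=\{\|z_0-c\|\le400\}$, we have $\|z-c\|\le\min\{800,\|\bar W-c\|\}$.

In Steps 2 to 5 we condition on the reserved views and assume $\mathcal E$. For each remaining view, $y_v=W_v-z$ then satisfies $\mathbb E\|y_v\|^2\le\rho^2$.

*Step 2 (a phase statistic).* Let $g(\theta)=\prod_j\cos(\pi\theta_j/2)$ on $[-1,1]^d$, and give $\theta$ the probability density $g^2$. Put $\mu=\langle\theta,c-z\rangle$ and $q_v=|\langle\theta,y_v\rangle|/\|y_v\|$, with $q_v=0$ if $y_v=0$. Then $q_v\le\sqrt d$, and Hoeffding's inequality gives
$$P_\theta(q_v>x)\le2e^{-x^2/2}.\tag7$$
Define
$$X_v=\langle\theta,y_v\rangle\mathbb I[q_v\le\Gamma],\qquad U_v=1-\frac{\|y_v\|}{2\rho}\mathbb I[q_v>\Gamma],\qquad Y_v(h)=q_v^2\,\mathbb I[h<q_v\le\Gamma].$$
Take $m$ pairs of views. In each pair, a fair coin sends one view to a main set $I$ and the other to a check set $I'$. Let
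$$G(\theta)=\sum_{J\subseteq I}\frac{(is)^{|J|}}{(m)_{|J|}}\prod_{v\in J}X_v\prod_{v\in I\setminus J}U_v .$$
Let $\chi(\theta)$ indicate that $\sum_{v\in I'}Y_v(h)\le ne^{-h^2/4}$ for all integers $h\ge A$. The phase statistic is $a=\chi G$. For large $K$,
$$|a(\theta)|\le\prod_{v\in I}(|U_v|+e\kappa|X_v|)\le\prod_{v\in I}(1+\|y_v\|).\tag8$$
Bars will denote expectations over the views, with $\theta$ and the coins fixed. By independence, $\bar a=\bar\chi\bar G$. We show that
$$\mathbb E_{\rm coins}\mathbb E_\theta|\bar a(\theta)-e^{is\mu}|^2\lesssim t^{-2}.\tag9$$

*Step 3 (the penalty offsets heterogeneity).* Let $\beta_v(x)=\mathbb E[\|y_v\|\mathbb I[q_v>x]]$, $\beta_v=\beta_v(\Gamma)$ and $\beta=\sum_{v\in I}\beta_v$. Then $\bar U_v=1-\beta_v/(2\rho)\ge1/2$. With $r_v=\bar X_v/\bar U_v$,
$$\bar G=\Psi(r)\prod_{v\in I}\bar U_v,\qquad|r_v|\le2\rho\Gamma,\qquad|r_v-\bar X_v|\le|\bar X_v|\beta_v/\rho .$$
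Lemma B.1 applies with $H=2\rho\Gamma$.

Put $h^*=\max\{A,\lceil\Gamma\rceil\}$ and $B_h=A\sqrt d/h$. Let $h=h(\theta)$ be the largest integer in $[A,h^*]$ with $\sum_{v\in I\cup I'}\beta_v(B_h)\le1/d$. It exists because $B_A=\sqrt d$, and it does not depend on the coins. Note that $h^2\lesssim A\sqrt d$ and $h\le2\sqrt d$.

The untruncated projections all have mean $\mu$, so
$$|\bar X_v-\mu|\le B_h\beta_v+\sqrt d\,\beta_v(B_h).$$
Let $x$ be $\mu$ clipped to $[-2\rho h,2\rho h]$. There are two cases.

- If $|\bar X_v|\le2\rho h$, then $|r_v-x|$ is at most both $6\rho h$ and $|\bar X_v-\mu|+2h\beta_v$. Hence $(r_v-x)^2\lesssim A\sqrt d\,\beta_v+d\,\beta_v(B_h)$.
- Otherwise, Cauchy–Schwarz gives $|\bar X_v|\le\rho h+\rho\bar Y_v(h)^{1/2}$. Hence $(r_v-x)^2\le9\bar X_v^2\lesssim\bar Y_v(h)$.

With $\Sigma=\sum_{v\in I\cup I'}\bar Y_v(h)$, we obtain $\sum_{v\in I}(r_v-x)^2\lesssim A\sqrt d\,\beta+1+\Sigma$. Insert this in Lemma B.1(i). For large $K$, the factor $\prod\bar U_v\le e^{-\beta/(2\rho)}$ absorbs the term in $\beta$. Thus, for a constant $K_1$ independent of $K$,
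$$|\bar G|\lesssim\exp(K_1\kappa^2\Sigma).\tag{10}$$

*Step 4 (frequencies with $h<h^*$).* This case requires $16\sqrt{\log t}\le A\le h<\Gamma$. Put $\lambda=8K_1\kappa^2$. For large $K$, we have $\lambda\Gamma^2\le1$ and $\lambda n\le dt$. Apply Markov's inequality, and use $e^{-y}\le1-y/2$ on $[0,1]$ in each pair. This gives
$$\mathbb E_{\rm coins}\bar\chi\le\exp\big(\lambda ne^{-h^2/4}-\lambda\Sigma/4\big).$$
Together with (10), $\bar\chi^2\le\bar\chi$ and $t\le e^{h^2/256}$, it yields
$$\mathbb E_{\rm coins}|\bar a|^2\lesssim\exp(dt\,e^{-h^2/4})\le\exp\big(A^2d/(16h^2)\big).$$
By maximality of $h$, we have $\sum_v\beta_v(B_{h+1})>1/d$. By (7) and Markov's inequality, this has $\theta$-probability $O(n^2\exp(-A^2d/(8h^2)))$. Moreover,
$$\frac{A^2d}{16h^2}\ge\max\Big\{16\log t,\frac d{16\log n}\Big\}\ge5\log n-O(1).$$
For the last inequality, use the first term if $t\ge d$, and use $d\ge n^{2/5}$ otherwise. Summing over at most $n$ values of $h$, these frequencies contribute $O(n^{-2})$ to (9).

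*Step 5 (frequencies with $h=h^*$).* Here $\Sigma=0$, so $|\bar G|\lesssim1$. Let $x'$ be $\mu$ clipped to $[-\rho\Gamma,\rho\Gamma]$. Since $|\bar X_v|\le\rho\Gamma$ and $|\bar X_v-\mu|\le\sqrt d\,\beta_v$, we have $|r_v-x'|\le2\sqrt d\,\beta_v$ and $|\mu-x'|\le\sqrt d\,\beta$. Therefore
$$|\bar G-e^{is\mu}|^2\lesssim e^{-m}+m\sqrt d\,\beta.$$
This follows from Lemma B.1(ii) when $m\sqrt d\,\beta\le1$, and from boundedness otherwise. Either $\Gamma=\sqrt d$ and $\beta=0$, or (7) gives $\mathbb E_\theta\beta\lesssim n^{-127}$. The right side thus has mean $O(n^{-2})$.

If $A\ge\Gamma$, the check always passes. Otherwise, (7) and Markov's inequality give
$$\mathbb E_\theta(1-\bar\chi)\lesssim\sum_{h\ge A}h^2e^{-h^2/4}\lesssim t^{-2}.$$
Since $|\bar a-e^{is\mu}|\le|\bar G-e^{is\mu}|+1-\bar\chi$, this proves (9).

*Step 6 (the imputer).* For a function $\phi$ on the cube, let $\hat\phi(\xi)=(2\pi)^{-d/2}\int g(\theta)\phi(\theta)e^{-i\langle\theta,\xi\rangle}d\theta$. Build $a_1,a_2$ from disjoint sets of $2m$ views and independent coins. Let $b=d^{-3/4}$, and let $f_z(\xi)$ be $f(z+\xi/s)-f(z)$ clipped to $[-b,b]$. Define $T_f$ as the average over the coins of
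$$f(z)+\operatorname{Re}\int f_z(\xi)\,\hat a_1(\xi)\,\hat a_2(\xi)^*\,d\xi,\tag{11}$$
where $*$ denotes complex conjugation. By Plancherel's theorem and (8), the integral has conditional absolute mean at most $(2+\|z-c\|)^{2m}$. By independence and Fubini's theorem, taking its expectation over the views replaces each $a_j$ by $\bar a_j$.

On $\mathcal E$, replace both $\bar a_j$ by $\phi_0(\theta)=e^{is\langle\theta,c-z\rangle}$. By (9), Plancherel and Cauchy–Schwarz, this changes the expectation by $O(b/t)$. The function $|\hat\phi_0|^2$ is a probability density, and
$$\int\|\xi-s(c-z)\|^2|\hat\phi_0(\xi)|^2d\xi=\int\|\nabla g\|^2\lesssim d.$$
Since $f_z$ is $1/s$-Lipschitz, its integral against this density is $f_z(s(c-z))+O(\sqrt d/s)$. Clipping changes $f(c)-f(z)$ by at most $(\|z-c\|-b)_+\le\|\bar W-c\|^2/b$. The total bias from $\mathcal E$ is therefore at most a constant times
$$\frac{\sqrt d}s+\frac bt+\frac1{mb}\ \lesssim\ \frac{d^{3/4}A^{1/2}}n .$$

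Finally, suppose $x<\|z_0-c\|\le2x$ with $x=400\cdot2^j$. The conditional absolute error of (11) is then at most $(5x)^{3m}$. By (6), these events contribute at most $\sum_{j\ge0}(0.45\cdot2^{-j})^{3m}\lesssim e^{-m}$. The same bounds show that $\mathbb E|T_f-f(c)|$ is uniformly bounded. Since $A^2\lesssim\min\{d,\log t\}$, the theorem follows. ∎

### B.4 Proofs for the Width and Its Consequences (Sections 3 and 3.3)

**Proof of Theorem 3.1.** Take $L=1$.

*Lower bound.* Use the channels, laws and function of Theorem 3.2, and let $\bar\mu=(\mu_0+\mu_1)/2$. In model $j\in\{0,1\}$, let $R$ be a fair coin. Draw $C$ from $\bar\mu$ if $R=1$ and from $\mu_j$ if $R=0$, and set $Z=f(C)$. Then $\pi=(1+d\mu_j/d\bar\mu)^{-1}\ge1/3$.

The visible populations coincide, and the missing populations have the same law of the views. So the observed laws agree, while the target means differ by $\frac12\int f\,d(\mu_0-\mu_1)$.

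*Upper bound.* Take two models with the same observed law and mechanisms $f,f'$. Let $\varepsilon\lesssim\nu\psi(d)$ be the bias bound of Theorem 3.3 for $\lfloor n/2\rfloor$ views. Put $\Delta=f-f'$, which is $2$-Lipschitz, and $x=\mathbb E[\pi(C)\Delta(C)^2]^{1/2}$.

The statistic $RT_{|\Delta|}$ has the same mean in both models. Hence
$$\mathbb E'[\pi'|\Delta|]\le\mathbb E[\pi|\Delta|]+4\varepsilon\le x+4\varepsilon.$$
Now compute $T_{f'}$ and $T_\Delta$ on disjoint halves of the views, and consider the observable $R(Z-T_{f'})T_\Delta$. By conditional independence, its mean in the first model is at least $x^2-3\varepsilon x-2\varepsilon^2$. Its mean in the second is at most $\varepsilon(\mathbb E'[\pi'|\Delta|]+2\varepsilon)$.

The two means are equal, so $x^2\le4\varepsilon x+8\varepsilon^2$ and $x\le6\varepsilon$. Therefore
$$|\mathbb EZ-\mathbb E'Z|\le\mathbb E|\Delta(C)|+|\mathbb Ef'(C)-\mathbb E'f'(C)|\le6\varepsilon/\sqrt\eta+2\varepsilon.$$

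The last two assertions follow from $\sqrt n\,\psi(D)=\min\{1,t^{-1/2}\min\{\log(e+t),D\}^{1/4}\}$. ∎

**Proof of Corollary 3.4.** (i) The two models in the lower bound above receive the same imputer and have the same law of $W$ given $R=0$. The means of their missing-population regressions differ by $L\int f\,d(\mu_0-\mu_1)$. By the triangle inequality, the imputer's error is at least half of this in one of them.

(ii) The Wasserstein-1 distance is the largest difference in the mean of a $1$-Lipschitz function. Theorem 3.2 gives the lower bound. For the upper bound, apply Theorem 3.3 and note that $T_f$ has the same mean in both models. ∎

**Proof of Corollary 3.5.** For $n<\max\{d,10\}$, applying $f$ to the average view has bias $O(L\nu\sqrt d/n)$. Otherwise, repeat the proof of Theorem 3.3 with $\chi=1$, $b=1$ and $\kappa=1/(K\Gamma)$.

All the $r_v$ are now equal, so Lemma B.1(i) gives $|\bar G|\le4$ at every frequency. Step 5 then proves (9) with right side $n^{-2}$. Step 6 gives bias $O(L\nu\sqrt d\,\Gamma/n)$. The upper-bound argument for Theorem 3.1 applies unchanged. ∎
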